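# A Maximal Inequality and an Almost-Supermartingale Theorem for Arbitrary Exogenous Delays

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Robbins–Siegmund theorem compares a non-negative process with its most recent value. In an algorithm with delays, the comparison is with a weighted average of past values. We study this situation for non-negative weights of total mass at most one, chosen in advance or independently of the noise. No bound, moment condition or growth rate is imposed on the delays. We show that Kolmogorov's maximal inequality holds with a constant independent of the weights and the delays. This gives an almost-supermartingale theorem whenever the conditional variances have a summable deterministic bound. For random variances, pathwise summability is not enough, and an exact integral test determines how large an extra factor is needed. As applications, we show that an iteration with memory that is nonexpansive in a weighted Euclidean sense converges under all such noise if and only if it converges without noise from every finite history. We also find the exact condition on the delays for temporal difference learning with square-summable learning rates to converge for every Euclidean pseudo-contraction.

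## I. INTRODUCTION

Many algorithms in learning and control build each iterate from noisy and outdated information. Without delays, the standard tool for proving their almost sure convergence is the following result. Throughout, $\{\mathcal F_t\}_{t\ge0}$ is a filtration and $E_t=E[\,\cdot\mid\mathcal F_t]$.

**Theorem 1 (Robbins and Siegmund [1])** *Let $X_t,\beta_t,Y_t,Z_t$ be non-negative and adapted, with*
$$E_t[X_{t+1}]\le(1+\beta_t)X_t+Y_t-Z_t .$$
*Then, almost surely on $\{\sum_t(\beta_t+Y_t)<\infty\}$, $X_t$ has a finite limit and $\sum_tZ_t<\infty$.*

Mahajan, Niculescu and Vidyasagar [2], [3] extended Theorem 1 to vectors under conditions on infinite products of matrices. They proposed the extension as a general tool for delayed learning algorithms. In [2], a delay of at most $D$ is handled by stacking $D+1$ consecutive values.

This paper asks what can be proved when the delays are unrestricted. Our main estimate is easiest to state for scalars. Let $e_0=0$ and
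$$e_t=\sum_{s<t}a_{t,s}e_s+\xi_t,\qquad a_{t,s}\ge0,\quad \sum_{s<t}a_{t,s}\le1,$$
where $E_{t-1}\xi_t=0$, $E_{t-1}\xi_t^2\le\sigma_t^2$, and $a_{t,s},\sigma_t$ are deterministic. We prove that
$$E\sup_t e_t^2\le256\sum_t\sigma_t^2. \tag{1}$$
Thus no pattern of delays fixed in advance can amplify the noise by more than an absolute constant. The state of this recursion is its whole history, on which it is nonexpansive in the supremum norm. The usual proofs of maximal inequalities for stochastic convolutions use a Hilbert or 2-smooth norm (see [4] for an overview), so they do not apply.

Earlier results restrict the memory or require contraction. MacQueen [5] treats autoregressive martingales of fixed order with constant coefficients. Buldygin and Koval [6] treat matrix-normalized martingale sums in a fixed finite dimension. In [7], outdated iterates are averaged under bounded or slowly growing delays. Tsitsiklis [8] allows unbounded and even adapted delays, but the term being relaxed is always current, and boundedness of the iterates is either assumed or derived from a strict contraction-type bound. The papers [9], [10] add an outdated drift to the current iterate, under moment or growth conditions on the delays. That is a different model, which our results do not contain.

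Sec. II proves (1) and its extension to random variances. Sec. III gives the almost-supermartingale theorem and examples showing why its hypotheses are needed. Sec. IV contains the applications.

## II. A MAXIMAL INEQUALITY FOR RECURSIONS WITH MEMORY

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^p$ and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise. The memory is described by matrices satisfying the following assumption.

**(A1)** The matrices $A_{t,s}\in\mathbb R_+^{p\times p}$, $0\le s<t$, are deterministic, and $\sum_{s<t}A_{t,s}\mathbf 1\le\mathbf 1$.

Define $G_{t,s}=0$ for $t<s$, $G_{s,s}=I$, and $G_{t,s}=\sum_{r<t}A_{t,r}G_{r,s}$ for $t>s$. By induction,
$$x_t=\sum_{s<t}A_{t,s}x_s+u_t\ \ \forall t\ge0\quad\Longrightarrow\quad x_t=\sum_{s}G_{t,s}u_s\ \ \forall t\ge0. \tag{2}$$
The same implication holds with both equalities replaced by $\le$.

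A *gauge* is a nondecreasing function $\Lambda:[0,\infty)\to[1,\infty)$ with $\sup_u\Lambda(2u)/\Lambda(u)<\infty$. Fix a gauge and a deterministic summable sequence $w_t>0$, and put
$$\varphi_t(v)=v\,\Lambda(v/w_t).$$
Our condition on the conditional variances $v_t$ will be $\sum_t\varphi_t(v_t)<\infty$. It implies $\sum_tv_t<\infty$, and it is preserved when $v_t$ is multiplied by a bounded non-negative sequence. We assume:

**(A2)** $\displaystyle\int_1^\infty\frac{du}{u\Lambda(u)}<\infty$.

**Remark 1** Take $\Lambda(u)=\log^{1+\varepsilon}(e+u)$ with $\varepsilon>0$. Then $\sum_t\varphi_t(v_t)<\infty$ on every sample path where either of the following holds:

- **(C1)** $v_t=O(w_t)$.
- **(C2)** $\sum_tv_t\log^{1+\varepsilon}t<\infty$, with the choice $w_t=t^{-2}$.

Condition (C1) covers all deterministic square-summable learning rates, with no logarithmic loss.

**Theorem 2** *Suppose (A1) and (A2) hold. Let $\{\xi_t\}_{t\ge1}$ be adapted and $\mathbb R^p$-valued, with $E_{t-1}\xi_t=0$ and $E_{t-1}\|\xi_t\|^2\le v_t$, where $v_t$ is finite and $\mathcal F_{t-1}$-measurable. Put*
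$$R_n=\sup_t\Big\|\sum_{s>n}G_{t,s}\xi_s\Big\|,\qquad n\ge0.$$

1. *There is a constant $C$, depending only on $\Lambda$, such that*
$$ER_n^2\le Cp^2\sum_{s>n}\big(w_s+E\varphi_s(v_s)\big). \tag{3}$$
*If the $v_s$ are deterministic, then $ER_n^2\le256p^2\sum_{s>n}v_s$.*
2. *$R_n\to0$ almost surely on $\{\sum_t\varphi_t(v_t)<\infty\}$.*

The proof first replaces the delays by a rearrangement of the noise, and then bounds rearranged sums. For real numbers $z_1,\dots,z_T$ and a permutation $\pi$ of $\{1,\dots,T\}$, let
$$S^*_\pi(z)=\max_{k\le T}\Big|\sum_{l\le k}z_{\pi(l)}\Big|.$$
The first lemma uses random ancestral lines, as in the duality for the voter model [11].

**Lemma 1** *Assume (A1), and fix $T$ and $j\in\{1,\dots,p\}$. There is a probability distribution $\mu$ on permutations such that, for all $z\in\mathbb R^T$,*
$$\max_{t\le T,\ i\le p}\Big|\sum_{s=1}^TG_{t,s}(i,j)z_s\Big|\le2\sum_\pi\mu(\pi)S^*_\pi(z).$$

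PROOF Build a random forest on the nodes $(t,i)$, $0\le t\le T$. Independently of the other nodes, $(t,i)$ chooses the parent $(r,k)$ with probability $A_{t,r}(i,k)$. With the remaining probability it is a root. Count each node among its own ancestors. Conditioning on the parent shows that $G_{t,s}(i,j)$ is the probability that $(s,j)$ is an ancestor of $(t,i)$.

Traverse the forest depth first. Let $\mathrm{in}(y)$ and $\mathrm{out}(y)$ be the steps at which the subtree of $y$ is entered and left, all these steps being distinct. Then
$$1\{y\text{ is an ancestor of }x\}=1\{\mathrm{in}(y)\le\mathrm{in}(x)\}-1\{\mathrm{out}(y)<\mathrm{in}(x)\}.$$
Hence the sum of $z_s$ over the ancestors of $x$ of the form $(s,j)$, $s\ge1$, is a difference of two partial sums. One is taken in order of entry and the other in order of exit. Neither order depends on $x$ or $z$. Average over the forest, and let $\mu$ be the average of the laws of the two orders. ∎

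A rearranged martingale difference sequence is generally not a martingale difference sequence. We control it by Chentsov's chaining argument [12, Sec. 12]. We also use the following known inequality [13]: for square-integrable martingale differences $d_s$ in $\mathbb R^N$ and $q\ge2$,
$$E\Big\|\sum_sd_s\Big\|_q^2\le(q-1)\sum_sE\|d_s\|_q^2. \tag{4}$$

**Lemma 2** *Let $\xi_1,\dots,\xi_T$ be real martingale differences with $E_{s-1}\xi_s^2\le u_s$, where the $u_s$ are deterministic. Put $U=\sum_su_s$ and $V=\sum_sE\xi_s^2$. For every deterministic permutation $\pi$ and every integer $J\ge1$,*
$$\|S^*_\pi(\xi)\|_{L^2}\le2\sqrt{JV}+7\cdot2^{-J/4}\sqrt U .$$

PROOF Discard the terms with $u_s=0$ and rescale so that $U=1$. For a set $B$ of indices, write $S_B=\sum_{s\in B}\xi_s$ and $u(B)=\sum_{s\in B}u_s$. We claim that, for disjoint deterministic sets $B$ and $B'$,
$$E[S_B^2S_{B'}^2]\le u(B)u(B'). \tag{5}$$
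Add the terms in their original time order. A term $t\in B$ leaves the second factor unchanged. It therefore increases the expectation by at most
$$u_t\,ES^2_{B'\cap[1,t)}\le u_t\,u(B'\cap[1,t)).$$
The case $t\in B'$ is symmetric. Summing over $t$ counts each pair in $B\times B'$ once, which proves (5).

Divide $[0,1]$ into consecutive intervals of lengths $u_{\pi(1)},u_{\pi(2)},\dots$, and place each index at the midpoint of its interval. Let $S(x)$ be the sum of the $\xi_s$ placed in $[0,x]$. If an interval $(x,z]$ contains at least two indices, their total weight is at most $2(z-x)$. So (5) gives, for $x<y<z$,
$$E\big[(S(y)-S(x))^2(S(z)-S(y))^2\big]\le(z-x)^2. \tag{6}$$
If $(x,z]$ contains fewer than two indices, the left side is zero.

For each dyadic interval of length $2^{-k}$, take the smaller of the absolute increments of $S$ over its two halves. Let $m_k$ be the largest of these $2^k$ numbers. By (6), $Em_k^4\le2^k4^{-k}=2^{-k}$.

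Let $L_k=\max_{0\le i\le2^k}|S(i2^{-k})|$. The value of $S$ at each new point of the next dyadic grid is within $m_k$ of its value at one of the two neighbouring points. Thus $L_{k+1}\le L_k+m_k$. Every partial sum is the value of $S$ at some dyadic point, so
$$S^*_\pi(\xi)\le L_J+\sum_{k\ge J}m_k .$$
The series has $L^2$ norm at most $2^{-J/4}/(1-2^{-1/4})\le7\cdot2^{-J/4}$.

Finally, the vector $(S(i2^{-J}))_{1\le i\le2^J}$ equals $\sum_sc_s\xi_s$ for deterministic vectors $c_s$ with entries in $\{0,1\}$. For $q=2J$ we have $\|c_s\|_q^2\le2$. Hence (4) gives $EL_J^2\le4JV$. ∎

PROOF OF THEOREM 2 *Part 1.* Set $\xi_s=0$ for $s\le n$, and fix a finite horizon $T$. By Lemma 1 and Minkowski's inequality, the $L^2$ norm of the supremum over $t\le T$ is at most
$$2p\max_{\pi,j}\|S^*_\pi(\xi(j))\|_{L^2},$$
where $\xi(j)$ is the $j$-th component of the noise. By monotone convergence, it suffices to bound this uniformly in $T$.

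If $v$ is deterministic, Lemma 2 with $J=1$ gives $\|S^*_\pi(\xi(j))\|_{L^2}\le8(\sum_{s>n}v_s)^{1/2}$. This proves the second inequality.

In general, let $K_l=2^{2^l}$ for $l\ge0$, and let $W=\sum_{s>n}w_s$. Assign the time $s>n$ to class $l$ if $l$ is the smallest index with $v_s\le K_lw_s$. The class of $s$ is $\mathcal F_{s-1}$-measurable. So the noise restricted to class $l$ is a martingale difference sequence with deterministic variance bounds $K_lw_s$. Put
$$V_l=E\sum_{s>n}v_s1\{s\text{ has class }l\}.$$
Apply Lemma 2 to class $l$ with $J=2^{l+2}$, and sum over $l$:
$$\|S^*_\pi(\xi(j))\|_{L^2}\le4\sum_l\sqrt{2^lV_l}+7\sqrt W\sum_lK_l^{-1/2}.$$

Let $\lambda_0=1$ and $\lambda_l=\Lambda(K_{l-1})$ for $l\ge1$. Then $\sum_l\lambda_lV_l\le\sum_{s>n}E\varphi_s(v_s)$. Also, for $l\ge2$,
$$\frac{2^{l-2}\log2}{\lambda_l}\le\int_{K_{l-2}}^{K_{l-1}}\frac{du}{u\Lambda(u)},$$
so (A2) gives $\sum_l2^l/\lambda_l<\infty$. The Cauchy–Schwarz inequality now yields (3).

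*Part 2.* Multiply $\xi_t$ and $v_t$ by the predictable indicator of $\{\sum_{s\le t}\varphi_s(v_s)\le c\}$. Letting $c$ run through the integers, we may assume that $\sum_t\varphi_t(v_t)\le c$ everywhere.

For fixed $n$, the process
$$R_{n,m}=\sup_t\Big\|\sum_{n<s\le m}G_{t,s}\xi_s\Big\|,\qquad m\ge n,$$
is a non-negative submartingale. Doob's inequality, (3) and dominated convergence show that $E\sup_mR_{n,m}^2\to0$ as $n\to\infty$. Moreover, $\sup_{k\ge n}R_k\le2\sup_mR_{n,m}$. The left side is nonincreasing in $n$, so it tends to zero almost surely. ∎

## III. AN ALMOST-SUPERMARTINGALE THEOREM FOR ARBITRARY DELAYS

Let $X_t,Y_t,Z_t$ be adapted $\mathbb R^p_+$-valued processes, let $\beta_t\ge0$ be adapted, and put $M_t=1+\max_{s\le t}\|X_s\|$. Suppose that
$$X_t\le\sum_{s<t}A_{t,s}X_s+\beta_tM_{t-1}\mathbf 1+Y_t-Z_t+\xi_t,\qquad t\ge1, \tag{7}$$
where the noise satisfies:

**(A3)** $\xi_t$ is adapted, $E_{t-1}\xi_t=0$, and $E_{t-1}\|\xi_t\|^2\le v_tM_{t-1}^2$, with $v_t$ finite and $\mathcal F_{t-1}$-measurable.

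In particular, (7) holds with $\xi_t=X_t-E_{t-1}X_t$ for an autoregressive almost supermartingale of unbounded order,
$$E_{t-1}[X_t]\le(1+\beta_t)\sum_{s<t}A_{t,s}X_s+Y_t-Z_t .$$

Call a sequence $\{x_t\}$ in $\mathbb R^p_+$ a *subsolution* if $x_t\le\sum_{s<t}A_{t,s}x_s$ for all sufficiently large $t$.

**Theorem 3** *Suppose (7) and (A1)–(A3) hold. Define*
$$\Omega_0=\Big\{\sum_t\big(\beta_t+\|Y_t\|+\varphi_t(v_t)\big)<\infty\Big\}.$$
*Then, almost surely on $\Omega_0$:*

1. *$\sup_t\|X_t\|<\infty$ and $\sup_t\|\sum_{s\ge1}G_{t,s}Z_s\|<\infty$.*
2. *The sample path $\{X_t\}$ is a uniform limit of subsolutions. In particular, if every subsolution converges, then $X_t$ converges.*
3. *If $\lim_{t\to\infty}G_{t,s}=0$ for every $s$, then $X_t\to0$.*

PROOF Apply Theorem 2 to $\zeta_t=\xi_t/M_{t-1}$. Almost surely on $\Omega_0$,
$$\varepsilon_n:=\sup_{k\ge n}\sup_t\Big\|\sum_{s>k}G_{t,s}\zeta_s\Big\|\to0 .$$
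Fix such a sample path. For $t>n$, summation by parts gives
$$\sum_{s>n}G_{t,s}\xi_s=M_n\sum_{s>n}G_{t,s}\zeta_s+\sum_{k=n+1}^{t-1}(M_k-M_{k-1})\sum_{s>k}G_{t,s}\zeta_s .$$
Since $M_k$ is nondecreasing, this has norm at most $\varepsilon_nM_{t-1}$. Define
$$e^{(n)}_t=\sum_{s>n}G_{t,s}\big(\beta_sM_{s-1}\mathbf 1+Y_s+\xi_s\big).$$
Assumption (A1) implies $G_{t,s}\mathbf 1\le\mathbf 1$. Therefore
$$\|e^{(n)}_t\|\le\eta_nM_t,\qquad \eta_n:=\varepsilon_n+\sum_{s>n}(\beta_s+\|Y_s\|)\to0. \tag{8}$$

By (2) and (7), for $t>n$,
$$X_t-e^{(n)}_t\le\sum_{s<t}A_{t,s}\big(X_s-e^{(n)}_s\big)-Z_t. \tag{9}$$
Hence $Q_t=X_t-e_t^{(n)}+\sum_{s>n}G_{t,s}Z_s$ satisfies $Q_t\le\s\!\!\sum_{s<t}A_{t,s}Q_s$ for $t>n$, and $Q_t=X_t$ for $t\le n$. Induction and (A1) give $Q_t\le(M_n-1)\mathbf 1$. Together with (8),
$$X_t+\sum_{s>n}G_{t,s}Z_s\le(M_n-1+\eta_nM_t)\mathbf 1. \tag{10}$$
Choose $n$ with $\eta_n\le1/2$. Then (10) gives $M_t\le M_n+M_t/2$, so $M_\infty:=\sup_tM_t\le2M_n$. Using (10) once more proves part 1.

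For part 2, let $x^{(n)}_t$ be the componentwise positive part of $X_t-e^{(n)}_t$. By (9), it is a subsolution. Since $X_t\ge0$, (8) gives $\sup_t\|X_t-x^{(n)}_t\|\le\eta_nM_\infty\to0$.

For part 3, (2) gives $x^{(n)}_t\le\sum_{s\le n}G_{t,s}X_s$, which tends to zero as $t\to\infty$. Now use part 2. ∎

**Remark 2** The almost sure statements of this paper extend to $\mathcal F_0$-measurable weights and delays, by conditioning on them. This covers every delay process that can be revealed at time zero without invalidating the assumptions on the noise. We call such delays *exogenous*. They may have any distribution and any dependence across time.

**Remark 3** Unlike Theorem 1, Theorem 3 has a variance hypothesis. Some such hypothesis is necessary. Let $X_t=1$ at even times, and let the values at odd times be independent exponential variables with mean one. Then $E_{t-1}X_t$ equals the value at the previous even time, but $\sup_tX_t=\infty$.

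**Remark 4** The delays cannot be allowed to react to the noise. Let $X_0=1$. For odd $t$, let $X_t=X_{t-1}\pm1/t$ with independent fair signs. For even $t$, let $X_t=\max(X_{t-1},X_{t-2})$. This is a predictable choice between two delays, and the variances are summable. Nevertheless, $X_t\to\infty$ almost surely.

By analogy with Theorem 1, one might expect $\sum_tv_t<\infty$ to be enough in Theorem 3. It is not, however slowly the delays grow. In fact, Theorem 3 holds for a gauge $\Lambda$ and all choices of $w$ if and only if (A2) holds.

**Theorem 4** *Let $\Lambda$ be a gauge that violates (A2), for example $\Lambda\equiv1$. Let $D_t\ge1$ be nondecreasing and unbounded. There exist deterministic indices $\tau(t)\ge0$ with $1\le t-\tau(t)\le D_t$, a deterministic summable sequence $w_t>0$, and a non-negative process with*
$$E_{t-1}X_t=X_{\tau(t)},$$
*such that $\sum_t\varphi_t(\operatorname{Var}(X_t\mid\mathcal F_{t-1}))$ is bounded by a constant, while $\sup_tX_t=\infty$ almost surely.*

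PROOF For $k\ge1$, put $\lambda_k=\Lambda(4^k)$, $s_k=\sum_{j\le k}1/\lambda_j$, and $\delta_k=1/(\lambda_ks_k)\le1$. Since (A2) fails, $s_k\to\infty$. The Abel–Dini theorem gives
$$\sum_k\delta_k=\infty,\qquad\sum_k\delta_k^2\lambda_k<\infty. \tag{11}$$

Call $\tau(t)$ the parent of $t$. Divide time into consecutive blocks, starting with $\{0\}$. A block of length $2^{k-1}$ is followed by one of two kinds of block:

- A *copying* block has the same length. Its $i$-th entry is the child of the $i$-th entry of the preceding block.
- A *splitting* block has length $2^k$. Its entries $2i-1$ and $2i$ are the children of the $i$-th entry of the preceding block.

The delays in a block are at most its length. Use copying blocks until $D_t\ge2^k$, then one splitting block, and continue with $k+1$. Put $w_t=4^{-k}$ on the splitting block of length $2^k$, and $w_t=2^{-t}$ elsewhere. This sequence is summable.

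Set $X_0=1$ and mark time $0$. In a copying block, the mark passes to the child of the marked entry. In the splitting block of length $2^k$, the first child of the marked entry receives its parent's value plus $\pm\delta_k$, with an independent fair sign. The mark passes to this child if the sign is positive, and to the second child otherwise. Every other entry copies its parent's value.

In the natural filtration, the noisy times are predictable and $E_{t-1}X_t=X_{\tau(t)}$. Marked values are at least one, so $X_t\ge0$. The sum in the statement is at most $\sum_k\delta_k^2\lambda_k$. The marked value increases by $\delta_k$ independently with probability $1/2$, and otherwise stays constant. By (11), it tends to infinity almost surely. ∎

**Remark 5** The same integral test appears in Ulyanov's theorem on unconditional convergence of Haar series [14]. The marking rule is the binary-search adversary of online learning. There too, domination by a fixed measure is known to limit such an adversary [15].

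## IV. SOME APPLICATIONS

In this section, $|\cdot|$ is the Euclidean norm on $\mathbb R^d$ and $\Lambda$ satisfies (A2). We use the following consequence of Theorem 1: for non-negative adapted $U_t$,
$$\sum_tU_t<\infty\quad\text{almost surely on }\Big\{\sum_tE_{t-1}U_t<\infty\Big\}. \tag{12}$$

### A. Delayed almost supermartingales

Let $0\le\tau(t)<t$ be any deterministic sequence. Consider (7) with $p=1$ and with the sum replaced by $X_{\tau(t)}$. A *lineage* is an infinite sequence $t_1<t_2<\cdots$ of positive times with $\tau(t_{k+1})=t_k$.

Theorem 1 can be applied along one fixed lineage. But there may be uncountably many lineages, as when $\tau(t)=\lfloor t/2\rfloor$, so the exceptional null sets cannot simply be combined.

**Proposition 1** *Under (A3), almost surely on $\Omega_0$, the following hold simultaneously for all lineages: $X_{t_k}$ converges, and $\sum_kZ_{t_k}$ is at most a finite random variable that does not depend on the lineage.*

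PROOF Every subsolution is eventually nonincreasing along every lineage, and hence converges along it. This property passes to uniform limits. Also, $G_{t_k,t_j}=1$ for $j\le k$. Apply parts 1 and 2 of Theorem 3. ∎

### B. Nonexpansive iterations with memory

Consider the iteration in $\mathbb R^d$
$$\theta_t=F_t(\theta_0,\dots,\theta_{t-1})+\xi_t, \tag{13}$$
where $\theta_0$ is $\mathcal F_0$-measurable. We impose two assumptions.

**(F)** The maps $F_t$ are deterministic, and there are scalars $a_{t,s}$ satisfying (A1) such that
$$|F_t(x)-F_t(y)|^2\le\sum_{s<t}a_{t,s}|x_s-y_s|^2 .$$

**(N)** The noise is adapted, $E_{t-1}\xi_t=0$, and $E_{t-1}|\xi_t|^2\le v_t(1+\max_{s<t}|\theta_s|^2)$, where $v_t$ is predictable and $\sum_t\varphi_t(v_t)<\infty$ almost surely.

Assumption (F) holds for any map built from past iterates by convex combinations and nonexpansive operators. Examples of such operators are convex projections, proximal maps, and gradient steps of size at most $2/L$ on an $L$-smooth convex function.

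Call $\{x_t\}$ a *noise-free trajectory* if $x_t=F_t(x_0,\dots,x_{t-1})$ for all sufficiently large $t$.

**Proposition 2** *Suppose (F) holds and $\Theta\subseteq\mathbb R^d$ is closed. The following are equivalent:*

1. *Every noise-free trajectory converges to a point of $\Theta$.*
2. *For every initial condition and every noise satisfying (N), $\theta_t$ converges almost surely to a point of $\Theta$.*

PROOF Assume 2. Let $x$ obey the noise-free recursion after time $n$. Take $\theta_0=x_0$. Let $\xi_t=\pm(x_t-F_t(x))$ with independent fair signs for $1\le t\le n$, and $\xi_t=0$ afterwards. Then $\theta=x$ with probability at least $2^{-n}$, which proves 1.

Now assume 1. We first prove boundedness. Let $z$ solve (13) with $z_0=0$ and no noise. It converges, so it is bounded. Put $X_t=|\theta_t-z_t|^2$ and $\Delta_t=F_t(\theta)-F_t(z)$. Then
$$X_t\le\sum_{s<t}a_{t,s}X_s+2\langle\Delta_t,\xi_t\rangle+|\xi_t|^2. \tag{14}$$
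Here $|\Delta_t|^2\le M_{t-1}$, and $E_{t-1}|\xi_t|^2\le c_0v_tM_{t-1}$ for a constant $c_0$. So the inner-product term satisfies (A3) with $4c_0v_t$ in place of $v_t$. By (12), $\beta_t=|\xi_t|^2/M_{t-1}$ is almost surely summable. Theorem 3 shows that $\theta$ is almost surely bounded.

Consequently, $v'_t=v_t(1+\max_{s<t}|\theta_s|^2)$ satisfies $\sum_t\varphi_t(v'_t)<\infty$ almost surely. Fix an integer $c$, and let $\chi_t$ be the indicator of $\{\sum_{s\le t}\varphi_s(v'_s)\le c\}$.

Let $\theta^{(n)}$ agree with $\theta$ up to time $n$ and evolve without noise afterwards. For $t>n$, the vector $\Delta^{(n)}_t=F_t(\theta)-F_t(\theta^{(n)})$ is $\mathcal F_{t-1}$-measurable. Define
$$\zeta^{(n)}_t=2\chi_t\,1\{|\Delta^{(n)}_t|\le1\}\,\langle\Delta^{(n)}_t,\xi_t\rangle,$$
$$\rho_n=\sup_t\Big|\sum_{s>n}G_{t,s}\zeta^{(n)}_s\Big|+\sum_{s>n}\chi_s|\xi_s|^2 .$$
The conditional variance of $\zeta_t^{(n)}$ is at most $4\chi_tv'_t$. By (3) and dominated convergence, $E\rho_n\to0$.

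On the event where $\chi_t=1$ for all $t$ and $\rho_n\le1$, we claim that
$$|\theta_t-\theta^{(n)}_t|^2\le\sum_{s>n}G_{t,s}\big(\zeta^{(n)}_s+|\xi_s|^2\big)\le\rho_n\qquad\forall t. \tag{15}$$
This is clear for $t\le n$. If it holds before time $t$, then (F) gives $|\Delta^{(n)}_t|\le1$. Inequality (14), with $\theta^{(n)}$ in place of $z$, then gives (15) at time $t$.

Along a subsequence, $\rho_n\to0$ almost surely. Taking the union over $c$, we find that $\theta$ is almost surely a uniform limit of noise-free trajectories. Each of these converges to a point of the closed set $\Theta$, so $\theta$ does too. ∎

*Example.* For $F_t(x)=\sum_{s<t}a_{t,s}x_s$ and $\Theta=\mathbb R^d$, statement 1 says exactly that $\lim_tG_{t,s}$ exists for every $s$. This is therefore the exact condition for convergence of all autoregressive martingales with these weights and noise satisfying (N).

### C. Delayed temporal difference learning

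In [2], a projected temporal difference scheme is studied for a Euclidean pseudo-contraction, with bounded noise and an oracle delayed by one step. We drop the projection and allow both terms of the update to be arbitrarily outdated:
$$\theta_t=(1-\alpha_t)\sum_{s<t}b_{t,s}\theta_s+\alpha_t\Big[H\Big(\sum_{s<t}c_{t,s}\theta_s\Big)+\xi_t\Big]. \tag{16}$$
Here $b_{t,\cdot}$ and $c_{t,\cdot}$ are deterministic probability vectors on $\{0,\dots,t-1\}$, and $\alpha_t\in[0,1]$ is deterministic. Consider the following assumptions.

**(TD)** $H$ is measurable, $H\theta^*=\theta^*$, and for all $0<\varepsilon<R$,
$$\sup_{\varepsilon\le|\theta-\theta^*|\le R}\frac{|H\theta-\theta^*|}{|\theta-\theta^*|}<1 .$$

**(N1)** The noise is adapted, $E_{t-1}\xi_t=0$, and $E_{t-1}|\xi_t|^2\le\sigma^2(1+\max_{s<t}|\theta_s-\theta^*|^2)$.

**(R1)** $\sum_t\alpha_t^2<\infty$.

**(R2)** $z_t\to0$, where $z_0=1$ and
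$$z_t=(1-\alpha_t)\sum_{s<t}b_{t,s}z_s+\frac{\alpha_t}{2}\sum_{s<t}c_{t,s}z_s .$$

Assumption (TD) includes every Euclidean pseudo-contraction, but it does not require a uniform contraction factor.

**Proposition 3** *Suppose (TD), (N1) and (R1) hold.*

1. *The iterates (16) are almost surely bounded.*
2. *If (R2) holds, then $\theta_t\to\theta^*$ almost surely.*
3. *If (R2) fails, convergence to $\theta^*$ fails already for $d=1$, $H\theta=\theta/2$, $\theta_0=1$ and zero noise.*

PROOF In part 3, $\theta_t=z_t$. For the other parts, translate so that $\theta^*=0$. Put
$$X_t=|\theta_t|^2,\qquad m_t=\theta_t-\alpha_t\xi_t,\qquad\zeta_t=2\alpha_t\langle m_t,\xi_t\rangle,$$
and let $y_t=\sum_sc_{t,s}\theta_s$. By convexity,
$$X_t\le(1-\alpha_t)\sum_{s<t}b_{t,s}X_s+\alpha_t|Hy_t|^2+\zeta_t+\alpha_t^2|\xi_t|^2. \tag{17}$$
We have $|Hy_t|^2\le|y_t|^2\le\sum_sc_{t,s}X_s$ and $E_{t-1}\zeta_t^2\le4\sigma^2\alpha_t^2M_{t-1}^2$. By (12), $\beta_t=\alpha_t^2|\xi_t|^2/M_{t-1}$ is almost surely summable. Theorem 3 with $w_t=\alpha_t^2+2^{-t}$ proves part 1. It follows that $\sum_t\alpha_t^2|\xi_t|^2<\infty$ almost surely.

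For $\gamma\in(0,1)$, let $G^\gamma$ correspond to the weights $a^\gamma_{t,s}=(1-\alpha_t)b_{t,s}+\gamma\alpha_tc_{t,s}$. Consider a chain that runs backward from $t$ to $0$. At state $r$, it draws its next state from $c_{r,\cdot}$ with probability $\alpha_r$, and from $b_{r,\cdot}$ otherwise. If $N_t$ counts the draws of the first kind, then $G^\gamma_{t,0}=E\gamma^{N_t}$.

Assumption (R2) says that $E2^{-N_t}\to0$. Hence $N_t\to\infty$ in probability, and $G^\gamma_{t,0}\to0$ for every $\gamma\in(0,1)$. Keeping only the paths through $s$ gives $G^\gamma_{t,s}G^\gamma_{s,0}\le G^\gamma_{t,0}$, while $G^\gamma_{s,0}\ge\gamma^s$. Therefore
$$\lim_{t\to\infty}G^\gamma_{t,s}=0\quad\text{for every }s. \tag{18}$$

Fix rational numbers $0<\varepsilon<R$. By (TD), there is $\gamma\in(0,1)$ with $|Hy|^2\le\gamma|y|^2$ for $\varepsilon\le|y|\le R$. Since also $|Hy|\le|y|$ for $|y|<\varepsilon$,
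$$|Hy|^2-\varepsilon^2\le\gamma(|y|^2-\varepsilon^2)\qquad\text{for all }|y|\le R .$$
On the event $\{\sup_t|\theta_t|\le R\}$, inequality (17) and (2) now give
$$X_t-\varepsilon^2\le G^\gamma_{t,0}(X_0-\varepsilon^2)+\sum_{s\ge1}G^\gamma_{t,s}\big(\zeta_s+\alpha_s^2|\xi_s|^2\big).$$
On this event, $E_{s-1}\zeta_s^2=O(w_s)$. By part 2 of Theorem 2, the series almost surely converges uniformly in $t$. By (18), each of its terms tends to zero as $t\to\infty$. Thus $\limsup_tX_t\le\varepsilon^2$. Let $\varepsilon\to0$ and $R\to\infty$, and use part 1. ∎

*Example 1.* Suppose that $b_{t,t-1}=1$ and that the oracle uses $\theta_{\tau(t)}$. Then (R2) holds whenever $\sum_t\alpha_t=\infty$ and $\tau(t)\to\infty$. Indeed, the recursion for $z_t$ gives $\limsup z_t\le\frac12\limsup z_t$. So the Robbins–Monro conditions suffice, however slowly $\tau(t)$ grows.

*Example 2.* Let $f$ be convex and $L$-smooth with a unique minimizer. Then $H\theta=\theta-L^{-1}\nabla f(\theta)$ satisfies (TD). With $b=c$, (16) describes any number of workers who share the objective $f$, average whichever old models they have received, and take a stochastic gradient step at that average. Under (N1), (R1) and (R2), the entire sequence of models converges almost surely to the minimizer.

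## V. CONCLUSION

For recursions with non-negative exogenous weights of total mass at most one, the effect of the delays on the noise is bounded by that of a rearrangement. This gives a maximal inequality that is uniform over all delay patterns, and an almost-supermartingale theorem under a variance condition governed by an exact integral test. For the two classes of algorithms in Secs. IV-B and IV-C, almost sure convergence under arbitrary delays is thereby reduced to a deterministic question. The conclusions can fail for delays that react to the noise, and the method does not address recursions with signed weights.

## REFERENCES

[1] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971, pp. 233–257.

[2] A. Mahajan, S.-I. Niculescu, and M. Vidyasagar, "A vector almost-supermartingale convergence theorem and its applications," in *Proc. IEEE Conf. Decision and Control*, 2024.

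[3] A. Mahajan, S.-I. Niculescu, and M. Vidyasagar, "Vector generalizations of the Robbins-Siegmund theorem and stochastic gradient descent with delays," Les Cahiers du GERAD G-2026-27, 2026.

[4] M. Veraar and J. van Winden, "No free lunch for continuity of stochastic convolutions," arXiv:2609.12688, 2026.

[5] J. B. MacQueen, "A linear extension of the martingale convergence theorem," *Ann. Probab.*, vol. 1, pp. 263–271, 1973.

[6] V. V. Buldygin and V. A. Koval, "Convergence to zero and boundedness of operator-normed sums of random vectors with application to autoregression processes," *Georgian Math. J.*, vol. 8, pp. 221–230, 2001.

[7] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Trans. Autom. Control*, vol. 31, pp. 803–812, 1986.

[8] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

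[9] A. Redder, A. Ramaswamy, and H. Karl, "Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays," arXiv:2305.07091, 2023.

[10] Z. Zhou, P. Mertikopoulos, N. Bambos, P. W. Glynn, and Y. Ye, "Distributed stochastic optimization with large delays," arXiv:2107.02919, 2021.

[11] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Ann. Probab.*, vol. 3, pp. 643–663, 1975.

[12] P. Billingsley, *Convergence of Probability Measures*. Wiley, 1968.

[13] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, pp. 1679–1706, 1994.

[14] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. American Mathematical Society, 1989.

[15] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," in *Proc. IEEE Symp. Foundations of Computer Science*, 2021.
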